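# A Logarithmic Limit to Estimating the Stability Space of a High-Dimensional Vector Autoregression

Claude

*Autonomous unpublished manuscript*

## Abstract

The stability space of a multivariate time series consists of its stationary linear combinations. In a cointegrated vector autoregression (VAR) of fixed dimension, it can be estimated from $T$ observations with an error of order $1/T$. We determine how much of this accuracy remains when the dimension $m$ grows. The models are Gaussian VAR(1) processes whose coefficient matrix has norm at most $L>1$, whose $r$ stable eigenvalues have modulus at most $\rho<1$, and whose innovation covariance has eigenvalues bounded above and below. Suppose that $r/m$ stays away from 0 and 1, that $T/m\to\infty$, and that $\log T=o(m)$. Then the minimax mean squared Grassmann error is asymptotic to

$$
\frac{\pi^2}{4}\,\frac{r\log\gamma}{\log (T/m)},\qquad \gamma=\frac{L-\rho/L}{1-\rho}.
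$$

Principal Component Analysis attains this value after a suitable low-pass filter, without knowledge of $r$, $L$ or $\rho$. Ordinary Principal Component Analysis and Partial Least Squares have worst-case squared error of order $m$, however their components are selected. They can therefore be improved by a factor of order $\log(T/m)$, and by no more. The same orders hold for any fixed number of lags.

## 1. Introduction

Large panels of economic series are rarely stationary, although many combinations of their variables may be. Finding these combinations is the purpose of cointegration analysis (Engle and Granger, 1987; Johansen, 1991). One attraction of that theory is superconsistency: with a fixed number of variables, the estimation error is of order $1/T$.

Vásquez Martínez et al. (2025) call the set of stationary combinations the *stability space*. They estimate it by computing components with Principal Component Analysis (PCA) or Partial Least Squares (PLS), and keeping those whose scores pass a stationarity test. Their Proposition 4.3 gives the rate $O_p(T^{-1})$ for PLS in a fixed cointegrated VAR, matching the rate of Harris (1997) for PCA. They then recommend both methods for systems with hundreds of variables, and assess them by simulation in a generalised Grassmann distance.

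We ask what accuracy can be guaranteed in that distance when the number of variables is large. We assume bounded coefficients, well-conditioned innovations, and stable roots that stay away from the unit circle. Even so, when the numbers of trends and of stable relations are comparable, the best possible squared error decreases only like $m/\log(T/m)$. It tends to zero only once $T$ is exponential in $m$. The cause is amplification along chains of variables: a dependence on a trend that is too weak to detect at the start of a chain can determine the stationary combination at its end.

Earlier work in growing dimension uses other conditions or treats other questions. Zhang et al. (2019) prove consistency of an eigenanalysis estimator when $m$ grows more slowly than $T^{1/2}$, under conditions placed directly on the latent stationary and integrated parts. Gao and Tsay (2021) work with a factor structure. Onatski and Wang (2018) and Bykhovskaya and Gorin (2022) study cointegration tests with $m$ proportional to $T$.

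In system identification, Simchowitz et al. (2018) show that polynomially many observations suffice to learn the coefficient matrix under isotropic noise. Chains of variables give exponential lower bounds for identification under degenerate noise (Tsiamis and Pappas, 2021) and for control (Tsiamis et al., 2022). Our examples borrow that device. We know of no earlier logarithmic rate, or exact minimax constant, for the cointegration space on the class considered here.

Section 2 fixes the models and Section 3 states the minimax risk. Section 4 gives the lower bound, the example for PCA and PLS, and an optimal procedure. Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Cointegration setting

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Constants $L>1$, $0\le\rho<1$ and $\kappa\ge1$ are fixed throughout. For $1\le r<m$, put

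$$
k=m-r,\qquad \tau=\frac Tm,\qquad \gamma=\frac{L-\rho/L}{1-\rho}>1 .
$$

**Assumption 1.** We observe $X_1,\dots,X_T\in\mathbb R^m$, where

$$
X_n=AX_{n-1}+\epsilon_n,\qquad X_0=0,
$$

and the $\epsilon_n$ are independent $N(0,\Sigma)$. Moreover:

1. $\|A\|\le L$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$;
2. $I-A$ has rank $r$;
3. $A$ has $r$ eigenvalues of modulus at most $\rho$, counted with multiplicity.

Let $\beta_\perp$ and $\beta$ be orthonormal bases of $\ker(I-A)$ and of its orthogonal complement. In the basis $[\beta_\perp,\beta]$, the coefficient matrix is

$$
\begin{pmatrix}I_k&*\\0&B\end{pmatrix},\qquad B=\beta'A\beta .
$$

The matrix $B$ has norm at most $L$ and spectral radius at most $\rho$. Thus $z_n=\beta'X_n$ is a stable VAR(1), and there are $k$ stochastic trends. As usual, stationarity is understood up to the transient caused by the initial condition.

**Remark 1.** Assumption 2 of Vásquez Martínez et al. (2025) also requires every coordinate to be $\mathsf I(1)$. This holds after an arbitrarily small rotation of the model. The risk of any estimator is continuous under rotations, so adding the requirement changes none of the worst-case risks below.

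## 3. Stability Space and its Minimax Risk

Under Assumption 1, the stability space is $\mathcal H^S=\operatorname{Col}\beta$ and the instability space is $\mathcal H^N=\ker(I-A)$.

**Definition 3.1.** Let two subspaces have dimensions $\hat r$ and $r$, and principal angles $\theta_i$. Their generalised Grassmann distance (Ye and Lim, 2016) is given by

$$
\delta^2=\sum_{i\le\min(r,\hat r)}\theta_i^2+\frac{\pi^2}{4}|\hat r-r| .
$$

The minimax risk is

$$
\mathfrak R=\inf_{\hat{\mathcal H}}\ \sup_{A,\Sigma}\ \mathbb E\,\delta^2(\hat{\mathcal H},\mathcal H^S).
$$

The supremum is over Assumption 1 with the given $m$ and $r$. The estimator may use $r,L,\rho,\kappa$, and may return a subspace of any dimension.

**Theorem 3.1.** *Let $m\to\infty$ and $\tau\to\infty$, with $\liminf r/m>0$.*

1. *If $k\log\tau/m\to\infty$ and $\log T=o(m)$, then*
$$
\mathfrak R=(1+o(1))\,\frac{\pi^2}{4}\,\frac{r\log\gamma}{\log\tau}.
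$$
2. *If $k\log\tau/m\to0$, then $\mathfrak R=(1+o(1))\,\pi^2k/4$.*
3. *If $k\to\infty$ and $r\log\gamma/\log T$ tends to a positive, finite, non-integer limit $a$, then $\mathfrak R\to\pi^2\lfloor a\rfloor/4$.*

The value in part 2 is the loss of $\hat{\mathcal H}=\mathbb R^m$. With few trends, therefore, no procedure has an asymptotically better guarantee than declaring every combination stationary. Part 3 places the threshold for uniform consistency at $T=\gamma^{(1+o(1))r}$.

**Remark 2.** Since $\gamma=L$ when $\rho=0$, the obstruction is present even if every stable eigenvalue is zero. Also, $\mathfrak R$ is non-increasing in $T$. Theorem 4.1 below then shows that it is of order $m$ whenever $T=O(m)$ and $r/m$ stays away from 0 and 1.

## 4. Methodology

### 4.1. Arbitrary procedures

To see the difficulty, take a random walk $x_n$ and a chain

$$
y_{1,n}=\eta x_{n-1}+\epsilon_{1,n},\qquad y_{i+1,n}=Ly_{i,n-1}+\epsilon_{i+1,n}\quad(i<h).
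$$

The combination $y_{h,n}-\eta L^{h-1}x_n$ is stationary. If $\eta L^{h-1}$ is large, its direction is almost that of $x$.

Now let $x_n$ be an unknown combination of $k$ random walks. When $\eta\ll k/T$, the sample says little about which combination it is. A chain of length about $\log(T/k)/\log L$ therefore hides one stable direction, and there is room for $r/h$ such chains. The next result extends this count to all $\rho$.

**Theorem 4.1.** *There is $t_0=t_0(L,\rho)$ with the following property. Suppose that $t=T/k\ge t_0$, and let*

$$
j=\Big\lfloor\frac{r\log\gamma}{\log t+3\log\log t}\Big\rfloor .
$$

*Then, even if $\Sigma=I$ is known,*

$$
\mathfrak R\ge\frac{\pi^2}{4}\min(j,k)\left(1-\frac{6}{\sqrt{\log t}}-9\sqrt{\frac{\min(j,k)}{\max(j,k)}}\right).
$$

### 4.2. PCA and PLS

Let $\mathbf X$ have rows $X_1',\dots,X_T'$. Delete its last row to obtain $\mathbf X_0$, and its first row to obtain $\mathbf X_1$. The $i$-th PLS weight $\hat w_i$ is a leading left singular vector of $\mathbf X_0'Q_i\mathbf X_1$, where $Q_i$ projects onto the orthogonal complement of the first $i-1$ scores. These weights are orthonormal (Höskuldsson, 1988). The same recursion with $\mathbf X_0=\mathbf X_1=\mathbf X$ gives PCA.

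We allow raw matrices, or standardised ones in which each column is centred and scaled by its own mean and standard deviation. A *selection estimate* is the span of any subset of the weights. After standardisation, it may also be converted back to the original units. This covers selection by any stationarity test, and even selection by someone who knows $\mathcal H^S$.

**Theorem 4.2.** *Let $\tau\to\infty$ and $\log T=o(m)$, with $r/m$ bounded away from 0 and 1. There are models satisfying Assumption 1, with $\Sigma=I$ and all stable eigenvalues zero, in which the following holds with probability tending to one. Every PCA or PLS selection estimate satisfies*

$$
\delta^2(\hat{\mathcal H},\mathcal H^S)\ge\frac14\Big(\frac{L-1}{L+3}\Big)^2\min(k,r).
$$

Since $\delta^2\le\pi^2m/4$ always, this is the largest possible order. The example has one long chain. Its stationary fluctuations become exponentially large and fill a subspace oblique to $\mathcal H^S$, which both methods find instead.

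### 4.3. Low-frequency PCA

Most of these fluctuations can be filtered out before computing components. Eigenanalysis of tapered low-frequency covariances appears in Chen and Hurvich (2006); see also Thomson (1982) and Müller and Watson (2008). Here the taper must suppress leakage by a factor exponential in $m$, which is the purpose of the zeros in Step 1.

**Algorithm 1.** Suppose that $T>4m$.

*Step 1.* Let $\mathcal F\subset\mathbb R^T$ consist of the vectors

$$
\phi_n=a_0+\sum_{l=1}^{2m}\big(a_l\cos(2\pi ln/T)+b_l\sin(2\pi ln/T)\big)
$$

whose last $m$ entries vanish. Its dimension is $d=3m+1$. Let the columns of $\Phi$ be an orthonormal basis of $\mathcal F$.

*Step 2.* Compute $S=d^{-1}\mathbf X'\Phi\Phi'\mathbf X$.

*Step 3.* Return the span $\hat{\mathcal H}$ of the eigenvectors of $S$ with eigenvalues at most $\lambda=(\tau/\log\tau)^2$.

The analysis rests on a bound for the number of directions that a stable system can strongly amplify near frequency zero.

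**Lemma 4.3.** *Let $B$ be a real $r\times r$ matrix with norm at most $L$ and spectral radius at most $\rho$.*

*(a) If $|\zeta|=1$, then $\|(I-\zeta B)^{-1}\|\le\gamma^r/(L-1)$.*

*(b) If $\Lambda>\max(\gamma,\sqrt2)$, there is a subspace $V\subset\mathbb R^r$ of codimension at most $r\log\gamma/\log(\Lambda/\sqrt2)$ such that*

$$
|(I-B)^{-q}v|\le\sqrt2\Big(\frac{\Lambda}{L-1}\Big)^q|v|\qquad\text{for all }v\in V,\ q\ge0 .
$$

Bounds such as (a), and the extremal Toeplitz matrices that we use for Theorem 4.1, are known in matrix analysis (Davies and Simon, 2006; Szehr, 2014). Using a determinant to count small eigenvalues is also classical (Craig and Simon, 1983; Lück, 1994). Part (b) supplies the further property needed here: a single subspace works for all powers $q$.

**Theorem 4.4.** *There are $\tau_0$ and $C$, depending only on $L,\rho,\kappa$, such that under Assumption 1 and for $\tau\ge\tau_0$, Algorithm 1 satisfies*

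$$
\mathbb E\,\delta^2(\hat{\mathcal H},\mathcal H^S)\le\frac{\pi^2}{4}\Big\lfloor\frac{r\log\gamma}{\log\tau-3\log\log\tau}\Big\rfloor+\frac{Cm}{\log^2\tau}.
$$

*For each fixed model, as $T\to\infty$, it also satisfies $\mathbb P(\dim\hat{\mathcal H}=r)\to1$ and $\delta=O_p(T^{-1})$.*

Thus the uniform guarantee costs nothing in the classical rate. The algorithm fits no autoregression, and it applies unchanged with more lags.

**Proposition 4.5.** *Let $X_n=\sum_{i=1}^pA_iX_{n-i}+\epsilon_n$, with zero initial values, innovations as in Assumption 1, and $\sum_i\|A_i\|\le L$. Suppose that $I-\sum_iA_i$ has rank $r$. Suppose also that $\det(I-\sum_iA_i\zeta^i)$ has a zero of order exactly $k$ at 1 and no other zero in $|\zeta|<1/\rho$. Then, for $\tau\ge\tau_0$, Algorithm 1 has risk at most $Cm/\log\tau$, where $\tau_0$ and $C$ depend only on $p,L,\rho,\kappa$.*

Here $\mathcal H^S$ is the row space of $I-\sum_iA_i$. This class contains the VAR(1) class, so Theorems 4.1 and 4.2 apply to it as well.

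## 5. Discussion

Suppose that the numbers of trends and of stable relations are comparable, that $T/m\to\infty$, and that $\log T=o(m)$. The PCA and PLS procedures of Vásquez Martínez et al. (2025) then have worst-case risk of order $m$, and no better selection rule can repair this. Filtering lowers the risk to order $m/\log(T/m)$. No method, including sparse PCA and the Johansen procedure, can lower that order further.

These are worst-case statements, and they come from non-normal coefficient matrices. If $B$ is symmetric, then $\|(I-B)^{-1}\|\le1/(1-\rho)$ and there is no strong amplification. The simulations of Vásquez Martínez et al. (2025) use a symmetric recursion, so they do not probe this effect. A polynomial rate in high dimension requires a condition beyond the size of the coefficients and the location of the roots.

We have not determined the exact constant for $p>1$, or in the intermediate range $k\asymp m/\log\tau$. The upper bound uses Gaussian innovations, and its threshold was chosen for the asymptotic argument and has not been tuned numerically.

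## Appendix A. Proofs of Theoretical Results

We first record three properties of $\delta$. Let $P,\hat P$ be the orthogonal projections onto subspaces $\mathcal H,\hat{\mathcal H}$ of dimensions $r,\hat r$. Put

$$
\ell=\|\hat P(I-P)\|_F^2=\hat r-\operatorname{tr}\hat PP,\qquad D=(r-\hat r)_++\ell .
$$

Since $\operatorname{tr}\hat PP=\sum\cos^2\theta_i$, we have $D=\sum\sin^2\theta_i+|\hat r-r|$. Hence

$$
\tfrac12\|\hat P-P\|_F^2\le D\le\delta^2\le\tfrac{\pi^2}{4}D. \tag{A.1}
$$

Second, $\delta$ is unchanged when both subspaces are replaced by their orthogonal complements. Indeed, the angles in $(0,\pi/2)$ are preserved. The remaining contribution to $\delta^2$ is $\pi^2/4$ times the larger of $\dim(\hat{\mathcal H}\cap\mathcal H^\perp)$ and $\dim(\hat{\mathcal H}^\perp\cap\mathcal H)$.

Third, if $W$ has $s$ orthonormal columns in $\mathcal H$, then

$$
\delta^2\ge\frac{\pi^2}{4}\,s\Big(1-\frac{2\|\hat PW\|_F}{\sqrt s}\Big). \tag{A.2}
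$$

To see this, let $K$ be the compression of $\hat P$ to $\mathcal H$, and put $f(x)=(1-\sqrt x)^2$. The inequality $\arccos c\ge\frac\pi2(1-c)$ gives $\delta^2\ge\frac{\pi^2}{4}\operatorname{tr}f(K)$. As $f$ is convex and non-negative, Jensen's inequality gives $\operatorname{tr}f(K)\ge sf(\|\hat PW\|_F^2/s)$, which implies (A.2).

The lower bound uses the following form of Fano's method.

**Lemma A.1.** *Let the $s$ columns of $O$ be a uniformly distributed orthonormal frame in a fixed $\nu$-dimensional subspace $\mathcal E\subset\mathbb R^m$. To each $O$ associate a law $\mathbb P_O$ and a subspace $\mathcal H_O$ with projection $P$. Assume, for every $O$, that:*

- *$\|PP_{\mathcal E}\|_F^2\le s$;*
- *$\mathcal H_O$ contains an orthonormal frame $W$ with $\|W-O\|_F\le\sqrt s/M$;*
- *$\mathrm{KL}(\mathbb P_O\,\|\,\mathbb Q)\le\mathcal I$, for one law $\mathbb Q$ not depending on $O$.*

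*Then every estimator satisfies*

$$
\mathbb E\,\delta^2(\hat{\mathcal H},\mathcal H_O)\ge\frac{\pi^2}{4}s\Big(1-\frac2M-4\sqrt{\frac{\mathcal I}{s\nu}}-9\sqrt{\frac s\nu}\Big).
$$

**Proof of Lemma A.1:** Identify $\mathcal E$ with $\mathbb R^\nu$. Let $K$ be the compression of $\hat P$ to $\mathcal E$ if its trace is at most $9s$, and put $K=0$ otherwise. In the latter case, (A.1) gives

$$
3\sqrt s<\|\hat PP_{\mathcal E}\|_F\le\|\hat P(I-P)\|_F+\|PP_{\mathcal E}\|_F\le\delta+\sqrt s,
$$

so $\delta^2>4s$. In the former case we apply (A.2). In both cases,

$$
\delta^2\ge\frac{\pi^2}{4}s\Big(1-\frac2M-2\sqrt{\operatorname{tr}(O'KO)/s}\Big). \tag{A.3}
$$

Realise $O$ as the polar factor of a standard Gaussian $\nu\times s$ matrix $G$. Then $O$ is independent of $G'G$, so $\mathbb E[GG'\mid O]=\nu OO'$. For fixed $0\preceq K\preceq I$ with trace at most $9s$, Jensen's inequality yields

$$
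\mathbb E\,e^{\nu\operatorname{tr}(O'KO)/4}\le\mathbb E\,e^{\operatorname{tr}(G'KG)/4}=\det(I-K/2)^{-s/2}\le e^{9s^2/2}.
$$

Now use the Donsker–Varadhan inequality $\mathbb E_\mu F\le\mathrm{KL}(\mu\|\mu_0)+\log\mathbb E_{\mu_0}e^F$. Take $\mu$ to be the joint law of $O$ and the data, and $\mu_0$ the product of the law of $O$ with $\mathbb Q$. This gives

$$
\mathbb E\operatorname{tr}(O'KO)\le(4\mathcal I+18s^2)/\nu .
$$

Taking expectations in (A.3), and using concavity of the square root, proves the lemma. ∎

**Proof of Theorem 4.1:** We may assume $j\ge1$.

*The chains.* Put

$$
L_1=L-\frac1t,\qquad a=\frac{\rho}{L_1},\qquad\gamma_1=\frac{L_1-a}{1-\rho},\qquad M=\log t .
$$

For large $t$ we have $L_1>1$ and $\gamma_1=\gamma+O(1/t)$. Let $h$ be the least integer with $\gamma_1^{h-1}\ge t\log^2t$. For $t\ge t_0$ we have $h\le(\log t+3\log\log t)/\log\gamma$, so $jh\le r$.

Let $N$ be the $h\times h$ shift, with $Ne_i=e_{i+1}$ and $Ne_h=0$. Define

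$$
B_h=L_1(N+aI)(I+aN)^{-1}.
$$

All its eigenvalues equal $\rho$. Its norm is at most $L_1$, because

$$
|(N+aI)w|^2-|(I+aN)w|^2=(1-a^2)(|Nw|^2-|w|^2)\le0 .
$$

Also $I-B_h=(1-\rho)(I+aN)^{-1}(I-\gamma_1N)$, and $I-\gamma_1N$ maps $(1,\gamma_1,\dots,\gamma_1^{h-1})'$ to $e_1$. Let $u$ be that vector normalised to unit length. Since $a\le\rho$,

$$
\eta:=M|(I-B_h)u|\le M\gamma_1^{1-h}\le\frac1{t\log t}.
$$

*The models.* Let $B$ be the $r\times r$ direct sum of $j$ copies of $B_h$ and a zero block. Let $U$ be the $r\times j$ matrix whose columns are the corresponding copies of $u$. Then $M(I-B)U=\eta\tilde U$, where $U$ and $\tilde U$ have orthonormal columns. For a $j\times k$ matrix $\Theta$ whose $\min(j,k)$ singular values all equal 1, set $\Sigma=I$ and

$$
A_\Theta=\begin{pmatrix}I_k&0\\ \eta\tilde U\Theta&B\end{pmatrix}.
$$

We have $\|A_\Theta\|\le L_1+\eta\le L$, so Assumption 1 holds. The instability space is

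$$
\mathcal H^N=\{(x,MU\Theta x):x\in\mathbb R^k\}.
$$

*The information.* Write $X_n=(x_n,y_n)$. The sample is equivalent to three objects: the path of $x$, the part of $y_n-By_{n-1}$ orthogonal to $\tilde U$, and

$$
\xi_n=\tilde U'(y_n-By_{n-1})=\eta\Theta x_{n-1}+\tilde\epsilon_n .
$$

The law of the first two does not involve $\Theta$. The $\tilde\epsilon_n$ are standard Gaussian and independent of them.

Let $\Gamma=(\min(n,n')-1)_{n,n'\le T}$ and $K=I+\eta^2\Gamma$. Under $\mathbb Q$, keep the law of the first two objects, and draw the $j$ coordinate paths of $\xi$ from $N(0,K)$, independently of each other and of the rest. Conditioning on $x$ and using $\|\Theta\|_F^2\le j$, we obtain

$$
2\,\mathrm{KL}(\mathbb P_\Theta\|\mathbb Q)=j\log\det K+j\operatorname{tr}K^{-1}+\eta^2\|\Theta\|_F^2\operatorname{tr}(K^{-1}\Gamma)-jT\le j\log\det K .
$$

The non-zero eigenvalues of $\Gamma$ are

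$$
\Big(2\sin\frac{(2i-1)\pi}{4T-2}\Big)^{-2}\le\frac{T^2}{(2i-1)^2},\qquad 1\le i<T.
$$

The product formula for $\cosh$ gives $\det K\le\cosh(\pi\eta T/2)$. We may therefore take $\mathcal I=j\eta T$, for which $\mathcal I/(jk)\le1/\log t$.

*The loss.* Suppose that $j\le k$. Take $\Theta=-O'$, with $O$ a uniform $j$-frame in $\mathcal E=\mathbb R^k\times\{0\}$. Then $\mathcal H^S$ is the orthogonal sum of $\{(0,w):U'w=0\}$ and the column space of

$$
W=(1+M^2)^{-1/2}\begin{pmatrix}MO\\U\end{pmatrix}.
$$

Each column of $W$ makes an angle $\arctan(1/M)\le1/M$ with the corresponding column of $O$. Lemma A.1 applies to $\mathcal H^S$ with $s=j$ and $\nu=k$.

Suppose instead that $j>k$. Take $\Theta$ to be a uniform $k$-frame in $\mathbb R^j$, and put $\mathcal E=\{0\}\times\operatorname{Col}U$. The columns of

$$
W=(1+M^2)^{-1/2}\begin{pmatrix}I_k\\MU\Theta\end{pmatrix}
$$

form an orthonormal basis of $\mathcal H^N$. Lemma A.1 applies to $\mathcal H^N$ and the estimator $\hat{\mathcal H}^\perp$, with $s=k$ and $\nu=j$.

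In both cases $2/M+4\sqrt{\mathcal I/(jk)}\le6/\sqrt{\log t}$, which gives the result. ∎

**Proof of Theorem 4.2:** Put $b=(L+1)/2$ and $g=(L-1)/(L+3)<1$. Let $B=bN$, with $N$ the $r\times r$ shift. Let $J$ be a $k\times r$ matrix whose $\min(k,r)$ singular values equal 1. Take $\Sigma=I$ and

$$
A=\begin{pmatrix}I_k&gJ(I-B)\\0&B\end{pmatrix},\qquad \|A\|\le b+g(1+b)=L .
$$

Then $\mathcal H^S=\{0\}\times\mathbb R^r$. Write $X_n=(x_n,z_n)$ and $\epsilon_n=(\epsilon_n^x,\epsilon_n^z)$. The process $x_n+gJz_n$ is a random walk with increments $\epsilon_n^x+gJ\epsilon_n^z$. Hence

$$
X_n=(x_n+gJz_n,\,0)+Y_n,\qquad Y_n=(-gJz_n,z_n)\in\mathcal U:=\{(-gJz,z):z\in\mathbb R^r\}. \tag{A.4}
$$

The data matrix of the first term has Frobenius norm $O_p(\sqrt m\,T)$.

The covariance of $Y_n$ is constant for $n\ge r$. By the Schur–Horn theorem, we can rotate the model so that its diagonal entries share a common value $v\ge b^{2r-2}/m$. We keep the same notation for the rotated subspaces. Equality up to a factor $1+o(1)$ is enough below, so the small rotation of Remark 1 is also allowed.

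*Scaling.* Each coordinate of $Y_n$ has the form $\sum_{l<\min(r,n)}a_l'\epsilon^z_{n-l}$, with $\sum_{l<r}|a_l|^2=v$ and $|a_l|\le2b^l$. Apply the Cauchy–Schwarz inequality to the last $\lceil\log_bm\rceil$ lags, and sum the others geometrically. This gives $\sum_l|a_l|=O(\sqrt{v\log m})$.

The centred path of that coordinate therefore has a covariance matrix with norm $O(v\log m)$ and trace $(1+o(1))Tv$. By Gaussian concentration and a union bound, all $m$ centred paths have norm $(1+o_p(1))\sqrt{Tv}$ simultaneously. The first term of (A.4) is negligible here, because $\log T=o(m)$. Up to a common scalar, standardisation thus divides the columns of $\mathbf X_0$ and $\mathbf X_1$ by diagonal matrices $D_0,D_1=I+o_p(1)$. For raw data, put $D_0=D_1=I$.

*Large singular values.* For $n>r$,

$$
z_{i,n}=\sum_{l<i}b^l\epsilon^z_{i-l,n-l}.
$$

Its standard deviation $\sigma_i$ is at least $b^{i-1}$. The variables $z_{i,n}$ and $z_{i',n'}$ are independent unless $n-i=n'-i'$.

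Put $h=\lceil2\log_bT\rceil=o(m)$. Let $G$ be the sample second-moment matrix of $(z_{i,n}/\sigma_i)_{h<i\le r}$ over $r<n<T$. The Gaussian fourth-moment formula gives

$$
\mathbb E\|G-I\|_F^2\le\frac{2r^2}{T-r-1}=o(m).
$$

So all but $o_p(m)$ eigenvalues of $G$ exceed $1/2$. Moreover, $\sigma_i\ge T^2$ for $i>h$. Singular values are invariant under rotation and do not decrease when rows or columns are added, while centring is a rank-one change. Hence, with probability tending to one, the processed matrix $\mathbf X_1$ has at least $q=r-o_p(m)$ singular values above $T^2$, where we take $q\le r$.

*Location of the weights.* From now on $\mathbf X_0,\mathbf X_1$ denote the processed matrices. They satisfy $\mathbf X_1=\mathbf X_0\tilde A'+\mathbf E$, where $\|\mathbf E\|=O_p(\sqrt{mT})$ and, with probability tending to one, $\|\tilde A\|\le2L$. For PLS, $\tilde A=D_1^{-1}AD_0$. For PCA, $\tilde A=I$ and $\mathbf E=0$.

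For $i\le q$, put $y_i=\|Q_i\mathbf X_1\|$ and $s_i=\|\mathbf X_0'Q_i\mathbf X_1\|$. Since $Q_i$ removes $i-1$ dimensions, $y_i\ge T^2$. Also

$$
y_i^2=\|\mathbf X_1'Q_i\mathbf X_1\|\le2Ls_i+\|\mathbf E\|y_i,
$$

so $s_i\ge y_i^2/(4L)$. Now $\hat w_i=\mathbf X_0'Q_i\mathbf X_1c_i/s_i$ for a unit vector $c_i$. By (A.4), uniformly over $i\le q$,

$$
\operatorname{dist}(\hat w_i,D_0^{-1}\mathcal U)\le O_p(\sqrt m\,T)\,y_i/s_i=O_p(\sqrt m/T)=o_p(1).
$$

The projection $R$ onto the span of $\hat w_1,\dots,\hat w_q$ therefore satisfies $\|R-P_{\mathcal U}\|_F^2=o_p(m)$.

*Selection.* Let $P$ project onto $\mathcal H^S$. The projection $\hat P$ onto the span of any subset of the weights commutes with $R$. By (A.1),

$$
\sqrt2\,\delta\ge\|P-\hat P\|_F\ge\|PR-RP\|_F=\|PP_{\mathcal U}-P_{\mathcal U}P\|_F-o_p(\sqrt m).
$$

Conversion to the original units changes $\hat P$ by $o_p(\sqrt m)$ in Frobenius norm, uniformly over subsets, so it does not affect this bound. Finally, $\mathcal U$ and $\mathcal H^S$ have $\min(k,r)$ principal angles equal to $\arctan g$, and the others vanish. Hence

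$$
\|PP_{\mathcal U}-P_{\mathcal U}P\|_F^2=2\min(k,r)\,\frac{g^2}{(1+g^2)^2}.
$$

Since $1+g^2<2$, the result follows. ∎

**Proof of Lemma 4.3:** Allow $B$ to be complex for the moment, and define $R=(LI-B/L)(I-B)^{-1}$. For every $w$,

$$
|Lw-Bw/L|^2-|w-Bw|^2=(L^2-1)\big(|w|^2-|Bw|^2/L^2\big)\ge0 .
$$

Thus all singular values of $R$ are at least 1. For $|\mu|\le\rho$, the same identity gives

$$
\Big|\frac{L-\mu/L}{1-\mu}\Big|^2=1+\frac{(L^2-1)(1-|\mu|^2/L^2)}{|1-\mu|^2}\le\Big(\frac{L-|\mu|/L}{1-|\mu|}\Big)^2\le\gamma^2 .
$$

So $R$ has spectral radius at most $\gamma$, and $\|R\|\le|\det R|\le\gamma^r$. Moreover,

$$
(I-B)^{-1}=\frac{LR-I}{L^2-1}. \tag{A.5}
$$

Applying these facts to $\zeta B$ proves (a).

For (b), let $B$ be real and consider the convergent series

$$
H=\sum_{i\ge0}\Lambda^{-2i}(R^i)'R^i,\qquad H-I=\Lambda^{-2}R'HR .
$$

Let $h_1,\dots,h_r$ be its eigenvalues. Taking determinants in the second identity gives

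$$
\prod_{l=1}^r\Lambda^2\big(1-h_l^{-1}\big)=(\det R)^2\le\gamma^{2r}.
$$

Since $(R^i)'R^i\succeq I$, we have $h_l\ge(1-\Lambda^{-2})^{-1}$, so every factor is at least 1. Each $h_l>2$ contributes a factor greater than $\Lambda^2/2$. There are therefore at most $r\log\gamma/\log(\Lambda/\sqrt2)$ such eigenvalues.

Let $V$ be spanned by the other eigenvectors. For $v\in V$ we have $|R^iv|\le\sqrt2\Lambda^i|v|$ for every $i$. Expanding the $q$-th power of (A.5), and using $L\Lambda+1\le(L+1)\Lambda$, proves (b). ∎

**Proof of Theorem 4.4:** Put $\Omega=4\pi/\tau$. Extend $\phi\in\mathcal F$ by zero outside $\{1,\dots,T\}$, and write $\Delta\phi_n=\phi_n-\phi_{n-1}$. Since the last $m$ entries vanish, the first $m$ differences agree with the cyclic differences modulo $T$. All frequencies in $\phi$ are at most $\Omega$, so

$$
|\Delta^q\phi|\le\Omega^q|\phi|\qquad(0\le q\le m). \tag{A.6}
$$

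By (A.1), it suffices to bound $(r-\hat r)_+$ and $\ell$.

*Step 1: few stable directions are discarded.* For a finitely supported sequence $\psi$ on the positive integers, put

$$
Z(\psi)=\sum_n\psi_nz_n,\qquad E(\psi)=\sum_n\psi_n\beta'\epsilon_{n+1}.
$$

Parseval's identity and Lemma 4.3(a) give, for every $w\in\mathbb R^r$,

$$
\big(\mathbb E|w'Z(\psi)|^2\big)^{1/2}\le\frac{\sqrt\kappa\,\gamma^r}{L-1}\,|w|\,|\psi|. \tag{A.7}
$$

Summation by parts in $z_{n+1}-z_n=-(I-B)z_n+\beta'\epsilon_{n+1}$ yields $(I-B)Z(\psi)=E(\psi)+Z(\Delta\psi)$. After $m$ iterations,

$$
Z(\phi)=\sum_{q=0}^{m-1}(I-B)^{-q-1}E(\Delta^q\phi)+(I-B)^{-m}Z(\Delta^m\phi).
$$

Apply Lemma 4.3(b) to $B'$ with $\Lambda=\tau/\log^2\tau$, and put $\Lambda_1=\Lambda/(L-1)$. For large $\tau$ we have $\Lambda_1\Omega\le1/(2\gamma)$, and the codimension of $V$ is at most

$$
j_+=\Big\lfloor\frac{r\log\gamma}{\log\tau-3\log\log\tau}\Big\rfloor .
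$$

For unit vectors $v\in V$ and $\phi\in\mathcal F$, (A.6) and (A.7) give

$$
\big(\mathbb E|v'Z(\phi)|^2\big)^{1/2}\le\sqrt{2\kappa}\Big(\Lambda_1\sum_{q\ge0}(\Lambda_1\Omega)^q+\frac{(\Lambda_1\Omega)^m\gamma^r}{L-1}\Big)\le C\Lambda .
$$

Thus the compression $S_V$ of $S$ to $\beta V$ has $\mathbb E\operatorname{tr}S_V\le Cm\Lambda^2$. At most $\operatorname{tr}S_V/\lambda$ of its eigenvalues exceed $\lambda$. By the Courant–Fischer principle, $\hat r\ge r-j_+-\operatorname{tr}S_V/\lambda$. Hence

$$
\mathbb E(r-\hat r)_+\le j_++\frac{Cm}{\log^2\tau}. \tag{A.8}
$$

*Step 2: the retained directions are nearly stable.* The Gaussian matrix $\Phi'\mathbf X$ has a density, so $S$ is almost surely invertible. Fix a unit vector $u\in\mathcal H^N$. Then

$$
\frac{d}{u'S^{-1}u}=\min_{w:\,w'u=1}|\Phi'\mathbf Xw|^2=\operatorname{dist}^2\big(\Phi'\mathbf Xu,\ \{\Phi'\mathbf Xw:w\perp u\}\big). \tag{A.9}
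$$

Since $\Sigma\succeq\kappa^{-1}uu'$, we can write $\epsilon_n=\kappa^{-1/2}\xi_nu+\epsilon_n^*$, where the $\xi_n$ are independent standard normal variables, independent of $\epsilon^*$. As $Au=u$,

$$
X_n=\kappa^{-1/2}(\xi_1+\dots+\xi_n)u+X_n^*,
$$

with $X^*$ determined by $\epsilon^*$. Condition on $\epsilon^*$. The subspace in (A.9) is then fixed, and has dimension at most $m-1$.

For $\phi\in\mathcal F$, the conditional variance of $\phi'\mathbf Xu$ is $|\psi|^2/\kappa$, where $\psi_l=\sum_{n\ge l}\phi_n$ for $1\le l\le T$. By (A.6),

$$
|\phi|^2=\sum_l\psi_l\,\Delta\phi_l\le\Omega\,|\psi|\,|\phi| .
$$

Hence $\Phi'\mathbf Xu$ is conditionally Gaussian with covariance at least $(\kappa\Omega^2)^{-1}I_d$. By Anderson's inequality, (A.9) stochastically dominates $(\kappa\Omega^2)^{-1}\chi^2_{2m+2}$. Therefore

$$
\mathbb E\,u'S^{-1}u\le\frac{\kappa\Omega^2d}{2m}\le2\kappa\Omega^2. \tag{A.10}
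$$

Since $\hat P\preceq\lambda S^{-1}$, summing over an orthonormal basis of $\mathcal H^N$ gives

$$
\mathbb E\,\ell\le2\kappa k\lambda\Omega^2\le\frac{Cm}{\log^2\tau}.
$$

Together with (A.1) and (A.8), this proves the risk bound.

*Step 3: a fixed model.* By (A.7), $\mu:=\operatorname{tr}(\beta'S\beta)=O_p(1)$. The $r$ smallest eigenvalues of $S$ are at most $\mu$, so $\hat r\ge r$ with probability tending to one. Also $\hat r-r\le\ell=o_p(1)$, and thus $\mathbb P(\hat r=r)\to1$. On that event $\hat P\preceq\mu S^{-1}$, so (A.10) gives $\ell=O_p(T^{-2})$. By (A.1), $\delta=O_p(T^{-1})$. ∎

**Proof of Proposition 4.5:** Let $\beta$ be an orthonormal basis of $\mathcal H^S$, and write the error-correction form

$$
\Delta X_n=\alpha\beta'X_{n-1}+\sum_{i=1}^{p-1}\Gamma_i\Delta X_{n-i}+\epsilon_n,\qquad\|\alpha\|\le1+L,\quad\|\Gamma_i\|\le L .
$$

The vector $s_n=(\beta'X_n,\Delta X_n,\dots,\Delta X_{n-p+2})$ is a VAR(1) of dimension at most $pm$. Its innovation covariance is at most $2\kappa I$. Its coefficient matrix $B$ has norm at most some $L'=L'(p,L)>1$.

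The vector $(\beta_\perp'X_n,s_n)$ is an invertible linear transform of the companion state. Its coefficient matrix is block triangular, with diagonal blocks $I_k$ and $B$. The root condition therefore implies that $B$ has spectral radius at most $\rho$.

Let $\gamma'$ correspond to $L'$, and take $\tau$ so large that $\Lambda\Omega/(L'-1)\le1/(2\gamma'^{\,p})$. Step 1 of the preceding proof then applies to $s_n$. Intersecting its subspace $V$ with the first $r$ coordinates gives $\mathbb E(r-\hat r)_+\le Cm/\log\tau$.

For Step 2, let $u\perp\mathcal H^S$ be a unit vector, put $c=1/(pL\sqrt\kappa)$, and set $\xi_n=0$ for $n\le0$. The sequence

$$
c\Big(u\xi_n-\sum_{i=1}^{p-1}\Gamma_iu\,\xi_{n-i}\Big),\qquad 1\le n\le T,
$$

has joint covariance at most $\kappa^{-1}I$. It can therefore be split off from $\epsilon$ as an independent Gaussian summand. Its contribution to $X_n$ is $c(\xi_1+\dots+\xi_n)u$. Step 2 now applies with $c$ in place of $\kappa^{-1/2}$, and gives $\mathbb E\,\ell\le Cm/\log^2\tau$. The result follows from (A.1). ∎

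**Proof of Theorem 3.1:** Let $t$ and $j$ be as in Theorem 4.1, and note that $\log t=\log\tau+\log(m/k)$.

In part 1, $m/k=o(\log\tau)$, so $\log t\sim\log\tau$. Hence $j\sim r\log\gamma/\log\tau\to\infty$ and $j/k\to0$. Since $r$ is of order $m$, the bounds of Theorems 4.1 and 4.4 agree to first order.

In part 2, $k/m\to0$, so $k\log t/m\to0$ and $k/j\to0$. Theorem 4.1 gives the lower bound, and $\hat{\mathcal H}=\mathbb R^m$ gives the upper bound.

In part 3, $\log t\sim\log\tau\sim\log T$, and these are of order $m$. Both integer parts eventually equal $\lfloor a\rfloor$, while $j/k\to0$ and $m/\log^2\tau\to0$. Theorems 4.1 and 4.4 again give the stated limit. ∎
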